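\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Asymptotic Theory\\[3pt]
for Composite Quantile Factor Models}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
This paper gives short proofs of the main results of Park and Oh (2025) on the data-adaptive factor model (DAFM): the convergence rate of the estimated factors and loadings, and the asymptotic normality of their kernel-smoothed versions. The rate follows from one contraction inequality, without chaining, peeling, or a preliminary consistency result. For normality, we compare the objective function at the estimator with its value at one explicit point, which is linear in the scores. This comparison replaces the inversion of the high-dimensional Hessian and the stochastic expansions built on it. The proofs cover any fixed numbers of factors and quantile levels and the entire bandwidth range of the original theorem.

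\section{Introduction}

Factor models describe a large panel through a few latent series. Under quadratic loss, the estimators are principal components, and their limiting distributions can be derived from an eigenvector equation \citep{bai}. The quantile factor model (QFM) of \citet{cdg} uses the check loss instead. It tolerates heavy tails, but its estimators solve a nonsmooth, nonconvex problem whose dimension grows with the sample. \citet{po} combined several quantile levels, in the manner of \citet{zy}, to obtain the data-adaptive factor model (DAFM), which contains QFM as the case of a single level. Their main results are an average convergence rate and the asymptotic normality of each smoothed factor and loading estimator.

The proofs of \citet{po} extend those of \citet{cdg}, and these two papers are the closest to ours. They obtain the rate by a covering argument for consistency, followed by chaining and peeling. For normality, they first prove consistency and a preliminary rate for each factor and loading. They then add a penalty that encodes the normalization, show that the penalized Hessian is invertible, and approximate its inverse entrywise by a block diagonal matrix, as \citet{fw} did for two-way fixed effects. Finally, they substitute the resulting expansions into several weighted averages of the estimation errors and bound each term.

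Related work has mainly enlarged the scope of the theory. \citet{liu} allowed dependent errors and again proved the rate by chaining and peeling. \citet{cf} obtained normality for a different estimator, which uses inverse density weights and sample splitting. \citet{hg} derived rowwise linear approximations for gradient descent in exponential family factor models by a leave-one-out analysis. For convergence rates, symmetrization and contraction are standard tools in penalized low-rank estimation with Lipschitz losses \citep{ev,acl}; see also \citet{feng} for a penalized panel quantile estimator whose error bound has a logarithmic factor.

This paper simplifies the theory of DAFM in three ways. First, we prove the rate for the original and smoothed estimators together, by keeping the curvature of the loss inside the supremum to which contraction is applied. This step combines known tools, in particular the offset device of \citet{lrs}. Second, and mainly, we prove normality without the joint Hessian. Comparing a minimizer with its linear approximation through the objective function is classical in fixed dimension \citep{pollard}. We show that it works for all factors and loadings at once, because the random part of the gradient is nearly constant on the relevant ball. Third, we handle the normalization by a perturbation lemma that serves both theorems, so that no penalty is needed.

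Section~\ref{sec:theory} states the two theorems, and Remarks~\ref{rem:sign} and~\ref{rem:interior} explain two conventions that are implicit in the original statement of the second. The supplement contains complete proofs, which use no lemma of \citet{po} or \citet{cdg}.

\section{The model and its estimation}

\subsection{Data-adaptive factor model}

Fix the number of factors $r$, quantile levels $\tau_1,\ldots,\tau_K\in(0,1)$, and positive weights $w_1,\ldots,w_K$. In DAFM, the observations satisfy
\[
P\big(X_{it}\le \lambda_{k,i}^{0\top}f_t^0\big)=\tau_k,
\qquad k\le K,\ i\le N,\ t\le T,
\]
for unknown $\lambda^0_{k,i},f_t^0\in\R^r$. As in \citet{po}, these vectors are fixed parameters; equivalently, all probabilities are conditional on the factors. Let $\Lambda_k\in\R^{N\times r}$ and $F\in\R^{T\times r}$ have rows $\lambda_{k,i}^\top$ and $f_t^\top$. Stack the $\Lambda_k$ into $\Lambda\in\R^{KN\times r}$ and write $\theta=(\Lambda,F)$, with true value $\theta^0$. The objective function is
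\[
M_{NT}(\theta)=\frac1{NT}\sum_{k,i,t}w_k\,\rho_{\tau_k}\big(X_{it}-\lambda_{k,i}^\top f_t\big),
\qquad \rho_\tau(x)=(\tau-\one\{x\le0\})\,x .
\]

\subsection{Normalization of factors and loadings}

The objective depends on $\theta$ only through $\Lambda F^\top$. To separate the two matrices, fix an index $k^*$, write $\Lambda_*=\Lambda_{k^*}$, and require
\begin{equation}\label{eq:norm}
F^\top F/T=I_r,\qquad \Lambda_*^\top\Lambda_*/N\ \text{ diagonal with non-increasing entries}.
\end{equation}
Given $\mathcal A,\mathcal F\subset\R^r$, let $\Theta$ consist of all $\theta$ that satisfy \eqref{eq:norm} and have every $\lambda_{k,i}\in\mathcal A$ and every $f_t\in\mathcal F$. The estimator $\hat\theta$ is a minimizer of $M_{NT}$ over $\Theta$.

\section{Theoretical properties of the estimators}\label{sec:theory}

Limits are taken as $N,T\to\infty$, and $L_{NT}=\min\{\sqrt N,\sqrt T\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product. The diagonal matrix $\sgn(A)$ contains the signs of the diagonal entries of $A$, with $\sgn(0)=1$.

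\subsection{Consistency and convergence rate}

\begin{assumption}\label{as:1}\leavevmode
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] The sets $\mathcal A$ and $\mathcal F$ are compact.
\item[(b)] $\theta^0\in\Theta$, and $\Lambda_*^{0\top}\Lambda_*^0/N=\diag(\nu_1(N),\ldots,\nu_r(N))$ converges to $\diag(\nu_1,\ldots,\nu_r)$ with $\nu_1>\cdots>\nu_r>0$.
\item[(c)] $X_{it}$ has a density $p_{it}$. On each compact set, the $p_{it}$ have a common positive lower bound.
\item[(d)] The $X_{it}$ are independent across $i$ and $t$.
\end{itemize}
\end{assumption}

\begin{thm}[Consistency; Theorem 1 of Park and Oh]\label{thm:1}
Let Assumption~\ref{as:1} hold and put $\hat S=\sgn(\hat F^\top F^0/T)$. Then, for every $k$,
\[
\|\hat F-F^0\hat S\|/\sqrt T=O_p(L_{NT}^{-1}),\qquad
\|\hat\Lambda_k-\Lambda_k^0\hat S\|/\sqrt N=O_p(L_{NT}^{-1}).
\]
\end{thm}

\begin{remark}
The error in the common component $\Lambda F^\top$ has rank at most $2r$. Contraction replaces the loss by a linear function, and the supremum of a linear function over such matrices is controlled by a spectral norm. This is why no entropy calculation is needed.
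\end{remark}

\subsection{Asymptotic distributions}

For a kernel $\kappa$ supported on $[-1,1]$ and a bandwidth $h$, let
\[
\varrho_\tau(x)=\Big\{\tau-\int_{x/h}^\infty\kappa(z)\,dz\Big\}x .
\]
The smoothed estimator $\tilde\theta$ is defined like $\hat\theta$, with $\varrho$ in place of $\rho$.

\begin{assumption}\label{as:2}\leavevmode
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] The following limits exist and are positive definite:
\[
\Psi_t=\lim\frac1N\sum_{k,i}w_k\,p_{it}(\lambda_{k,i}^{0\top}f_t^0)\lambda_{k,i}^0\lambda_{k,i}^{0\top},\qquad
\Phi_{k,i}=\lim\frac1T\sum_t p_{it}(\lambda_{k,i}^{0\top}f_t^0)f_t^0f_t^{0\top}.
\]
\item[(b)] $\Lambda_k^{0\top}\Lambda_{k'}^0/N\to\Sigma_{kk'}$ for all $k,k'$.
\item[(c)] The $\lambda_{k,i}^0$ and $f_t^0$ lie in the interiors of $\mathcal A$ and $\mathcal F$, at distances from the boundaries that are bounded away from zero.
\item[(d)] $\kappa$ is even and twice continuously differentiable, $\int\kappa=1$, and $\int z^q\kappa(z)\,dz=0$ for $1\le q\le m-1$.
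\item[(e)] The $p_{it}$ have $m+2$ continuous derivatives. On each compact set, the densities and these derivatives have a common bound.
\item[(f)] $N\asymp T$ and $h\asymp T^{-\beta}$, where $1/m<\beta<1/6$.
\end{itemize}
\end{assumption}

\begin{thm}[Asymptotic distributions; Theorem 2 of Park and Oh]\label{thm:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Put $\tilde S=\sgn(\tilde F^\top F^0/T)$ and
\[
\Omega=\sum_{k,k'}w_kw_{k'}\min(\tau_k,\tau_{k'})\{1-\max(\tau_k,\tau_{k'})\}\Sigma_{kk'} .
\]
Then, for each fixed $t$, $k$, and $i$,
\begin{align*}
\sqrt N\,(\tilde S\tilde f_t-f_t^0)&\xrightarrow{d}\mathcal N\big(0,\Psi_t^{-1}\Omega\Psi_t^{-1}\big),\\
\sqrt T\,(\tilde S\tilde\lambda_{k,i}-\lambda_{k,i}^0)&\xrightarrow{d}\mathcal N\big(0,\tau_k(1-\tau_k)\Phi_{k,i}^{-2}\big).
\end{align*}
\end{thm}

\begin{remark}
The proof uses a point $\theta^\dagger$ in which each loading is estimated to first order as if the factors were known, and each factor as if the loadings were known. The expected loss is strongly convex in the matrix $\Lambda F^\top$. Hence the fact that $\tilde\theta$ fits at least as well as $\theta^\dagger$ forces the two to be close in the unnormalized Euclidean norm. This one bound gives uniform consistency, justifies the first-order conditions, and allows $\theta^\dagger$ to stand in for the nuisance parameters in them. Only $r\times r$ matrices are inverted.
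\end{remark}

\begin{remark}\label{rem:sign}
\citet{po} write the error as $\tilde f_t-\tilde Sf_t^0$ and take $\tilde S=I_r$ in their proof. Under that convention the two statements coincide. We attach the signs to the estimator so that the covariance matrices are correct for every choice of signs.
\end{remark}

\begin{remark}\label{rem:interior}
\citet{po} state Assumption~\ref{as:2}(c) without mentioning uniformity. The true values generally depend on $(N,T)$, since they satisfy \eqref{eq:norm} exactly, and the theorem fails if uniformity is simply dropped. For example, take $r=K=1$, $\tau_1=1/2$, $N=T$, $\mathcal A=[-1,1]$, $\mathcal F=[-2,2]$, $f_t^0=1$, $\lambda_{1,i}^0=1-1/N$, and standard normal errors. Then $\sqrt T(\tilde S\tilde\lambda_{1,i}-\lambda_{1,i}^0)\le N^{-1/2}$, which rules out the stated limit. The original proof takes it as given that the whole gradient of the smoothed objective vanishes at $\tilde\theta$, whereas we derive this from (c). If it is assumed instead, our proof needs no interiority at all; see Remark~\ref{rem:stationary}.
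\end{remark}

\section{Concluding remarks}

Both theorems come from comparing two values of the objective function. Comparison with the true parameter gives the convergence rate, and comparison with its first-order correction leads to the limiting distributions. In both cases, curvature is used for the common component, where no rotation is involved, and the normalization is applied afterwards. The case $K=1$ gives the corresponding results for QFM. Like the original theorems, our argument assumes independent observations, and its distributional part concerns the smoothed estimator. It would be of interest to adapt it to the dependent errors of \citet{liu} and to the unsmoothed estimator.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary material}\end{center}

We index the rows of $\Lambda$ by $j=(k,i)$; whenever $j$ appears, $k$ and $i$ are its components. The error $\epsilon_{jt}=X_{it}-\lambda_j^{0\top}f_t^0$ has distribution function $G_{jt}$, with $G_{jt}(0)=\tau_k$. For $g=\rho$ or $g=\varrho$, define
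\begin{align*}
\ell_{jt}(x)&=w_k\{g_{\tau_k}(\epsilon_{jt}-x)-g_{\tau_k}(\epsilon_{jt})\},&
\mu_{jt}(x)&=\E\,\ell_{jt}(x),\\
\Delta(\theta)&=\Lambda F^\top-\Lambda^0F^{0\top},&
\LL(\theta)&=\textstyle\sum_{j,t}\ell_{jt}(\Delta_{jt}(\theta)).
\end{align*}
The corresponding estimator minimizes $\LL$ over $\Theta$, and $\LL(\theta^0)=0$. The positive constants $c$ and $C$ may change from line to line but do not depend on $j,t,N,T$, and $N,T$ are taken large. Rows $j$ with the same $i$ are dependent. Whenever we use independence in a sum over $j$, we therefore treat each $k$ separately and add the $K$ bounds.

Besides Lindeberg's central limit theorem, we quote two standard facts.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(H)] If the $Y_l$ are independent and $|Y_l|\le y_l$, then $P(|\sum_l(Y_l-\E Y_l)|>x)\le2\exp\{-x^2/(2\sum_ly_l^2)\}$ for $x>0$ \citep{hoeff}.
\item[(V)] An $N\times T$ matrix $\sigma$ of independent uniform signs has spectral norm satisfying $\E\|\sigma\|_{\rm op}^2\le C(N+T)$. This is the integrated form of Theorem 4.4.5 of \citet{ver}.
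\end{itemize}

\section{Proof of Theorem \ref{thm:1}}

Let Assumption~\ref{as:1} hold. Fix a compact interval $\mathcal I$ that contains every entry of $\Delta(\theta)$ for all $\theta\in\Theta$ and all $N,T$.

\begin{lemma}\label{lem:rate}
Suppose that every $\ell_{jt}$ is $C$-Lipschitz and that $\mu_{jt}(x)\ge2cx^2-CL_{NT}^{-2}$ on $\mathcal I$. Then a minimizer $\theta$ of $\LL$ over $\Theta$ satisfies $\E\|\Delta(\theta)\|^2=O(N+T)$.
\end{lemma}

\begin{proof}
Each of the $K$ blocks of $\Delta=\Delta(\theta)$ belongs to the set $\mathcal D$ of $N\times T$ matrices with rank at most $2r$ and entries in $\mathcal I$. Put
\[
Z_k=\sup_{D\in\mathcal D}\Big\{\sum_{i,t}(\mu_{jt}-\ell_{jt})(D_{it})-c\|D\|^2\Big\}.
\]
Since $\LL(\theta)\le0$,
\[
2c\|\Delta\|^2-C(N+T)\le\sum_{j,t}(\mu_{jt}-\ell_{jt})(\Delta_{jt})\le c\|\Delta\|^2+\sum_kZ_k .
\]
It remains to bound $\E Z_k$. By Jensen's inequality, this expectation can only increase if $\mu_{jt}$ is replaced by an independent copy of $\ell_{jt}$. The resulting differences are independent and symmetric, so they may be multiplied by independent signs $\sigma_{it}$. Splitting the supremum into two halves gives
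\[
\E Z_k\le\E\sup_{D\in\mathcal D}\Big\{2\sum_{i,t}\sigma_{it}\ell_{jt}(D_{it})-c\|D\|^2\Big\}.
\]
Next we use the contraction argument of \citet{lt}, in the form given by \citet{mz}. For a bounded function $u$ on $\mathcal D$ and a $C$-Lipschitz function $\psi$,
\begin{align*}
2\E\sup_D\{u(D)+\sigma_{it}\psi(D_{it})\}
&=\sup_{D,D'}\{u(D)+u(D')+\psi(D_{it})-\psi(D'_{it})\}\\
&\le\sup_{D,D'}\{u(D)+u(D')+C|D_{it}-D'_{it}|\}\\
&=2\E\sup_D\{u(D)+C\sigma_{it}D_{it}\},
\end{align*}
where the last step uses the symmetry between $D$ and $D'$. Apply this to one pair $(i,t)$ at a time, conditionally on the data and the other signs. As $\langle\sigma,D\rangle\le\sqrt{2r}\,\|\sigma\|_{\rm op}\|D\|$ on $\mathcal D$, fact (V) yields
\[
\E Z_k\le\E\sup_{x\ge0}\{C\|\sigma\|_{\rm op}\,x-cx^2\}\le C\,\E\|\sigma\|_{\rm op}^2\le C(N+T).\qedhere
\]
\end{proof}

The next lemma is an eigenvector perturbation bound of the type in \citet{dk}. One of the two parameters need only be approximately normalized.

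\begin{lemma}\label{lem:pert}
Let the rows of $\theta$ and $\bar\theta=(\bar\Lambda,\bar F)$ have norms at most $C$, and let $\theta$ satisfy \eqref{eq:norm}. Put $S=\sgn(F^\top\bar F)$ and
\[
e=\frac{\|\Lambda F^\top-\bar\Lambda\bar F^\top\|}{\sqrt{NT}}
+\frac{\|\bar F^\top\bar F-F^{0\top}F^0\|}{T}
+\frac{\|\bar\Lambda_*^\top\bar\Lambda_*-\Lambda_*^{0\top}\Lambda_*^0\|}{N}.
\]
If $e$ is below a sufficiently small constant, then $\|FS-\bar F\|/\sqrt T+\|\Lambda S-\bar\Lambda\|/\sqrt N\le Ce$.
\end{lemma}

\begin{proof}
Let $Y=\Lambda_*F^\top/\sqrt{NT}$, let $v_1,\ldots,v_r$ be the columns of $F/\sqrt T$, and define $\bar Y$ and $\bar v_q$ likewise. By \eqref{eq:norm}, $Y^\top Y$ has rank at most $r$, and $v_q$ is a unit eigenvector for its $q$th largest eigenvalue. The definition of $e$ gives $\|\bar v_q\|=1+O(e)$ and
\[
Y^\top Y\bar v_q=\bar Y^\top\bar Y\bar v_q+O(e)=\nu_q(N)\bar v_q+O(e),
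\]
with errors measured in norm. Thus $Y^\top Y$ has an eigenvalue within $O(e)$ of each $\nu_q(N)$. The $r$ numbers $\nu_q(N)$ are separated from one another and from zero. Hence this eigenvalue is the one belonging to $v_q$, and all the others are at distance at least $c$ from $\nu_q(N)$. Expanding the display in an eigenbasis, we see that the component of $\bar v_q$ orthogonal to $v_q$ is $O(e)$. Therefore $\|S_{qq}v_q-\bar v_q\|\le Ce$, which is the bound for $F$. The bound for $\Lambda$ follows from
\[
(\Lambda S-\bar\Lambda)(FS)^\top=(\Lambda F^\top-\bar\Lambda\bar F^\top)-\bar\Lambda(FS-\bar F)^\top,
\]
whose left side has norm $\sqrt T\,\|\Lambda S-\bar\Lambda\|$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:1}:}
The check function is $1$-Lipschitz. By Assumption~\ref{as:1}(c),
$\mu_{jt}(x)=w_k\int_0^x\{G_{jt}(s)-G_{jt}(0)\}\,ds\ge2cx^2$ on $\mathcal I$.
Lemma~\ref{lem:rate} gives $\|\Delta(\hat\theta)\|/\sqrt{NT}=O_p(L_{NT}^{-1})$. Now apply Lemma~\ref{lem:pert} with $\theta=\hat\theta$ and $\bar\theta=\theta^0$.\hfill$\square$

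\section{Proof of Theorem \ref{thm:2}}

Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and take $g=\varrho$. Put $n=T$ and $\gamma=h^{-1}\sqrt{n\log n}$. Assumption~\ref{as:2}(f) implies
\begin{equation}\label{eq:band}
h^m=O(1/n),\qquad n^{-1/2}\le\gamma/n=o(h^2).
\end{equation}
We write $\theta-\theta^0=(A,B)$, with rows $a_j^\top$ and $b_t^\top$, and carry accents and superscripts over from $\theta$. Let $d_{jt}=\mu_{jt}''(0)$, and let $\Xi$ be the matrix of centered scores $\xi_{jt}=\ell_{jt}'(0)-\mu_{jt}'(0)$. We start with the usual calculation for a smoothed check function \citep[cf.][]{hor}.

\begin{lemma}\label{lem:kernel}
The following hold uniformly in the indices.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $|\ell_{jt}'|\le C$, $|\ell_{jt}''|\le C/h$, and $|\ell_{jt}'''|\le C/h^2$.
\item[(ii)] $|\mu_{jt}'(0)|\le C/n$ and $d_{jt}=w_kp_{it}(\lambda_j^{0\top}f_t^0)+O(h)$. On any fixed compact interval, $c\le\mu_{jt}''\le C$ and $|\mu_{jt}'''|\le C$.
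\item[(iii)] $\E\,\xi_{(k,i)t}\,\xi_{(k',i)t}=w_kw_{k'}\{\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}\}+O(h)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa_1(z)=2\kappa(z)+z\kappa'(z)$. Integration by parts gives $\int z^q\kappa_1=(1-q)\int z^q\kappa$. Hence $\kappa_1$ has integral one, and its moments of orders $1,\ldots,m-1$ vanish. Differentiating $\varrho$, we find
\[
\ell_{jt}'(x)=w_k\Big\{\int_{(\epsilon_{jt}-x)/h}^\infty\kappa_1(z)\,dz-\tau_k\Big\},\qquad
\mu_{jt}'(x)=w_k\int\{G_{jt}(x+hz)-G_{jt}(0)\}\kappa_1(z)\,dz .
\]
The first formula gives (i). Taylor's theorem in the second gives $\mu_{jt}'(0)=O(h^m)$, and differentiating it gives $\mu_{jt}''=w_kG_{jt}'+O(h)$ and $\mu_{jt}'''=O(1)$ on compact intervals. This proves (ii). Finally, $\ell_{jt}'(0)=w_k(\one\{\epsilon_{jt}\le0\}-\tau_k)$ outside the event $\{|\epsilon_{jt}|\le h\}$, which has probability $O(h)$. For fixed $i$ and $t$, the events $\{\epsilon_{(k,i)t}\le0\}$ are nested, and (iii) follows.
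\end{proof}

By (i) and (ii), Lemma~\ref{lem:rate} applies to the smoothed loss. From now on we replace $\tilde\theta$ by $(\tilde\Lambda\tilde S,\tilde F\tilde S)$. This preserves \eqref{eq:norm}, the norms of the rows, and the value of $\LL$. Since $N\asymp T$, Lemmas~\ref{lem:rate} and~\ref{lem:pert} give
\begin{equation}\label{eq:ball}
\|\tilde\theta-\theta^0\|=O_p(1).
\end{equation}

\begin{lemma}\label{lem:box}
Let $\mathcal B$ be the open set of all $\theta$, normalized or not, with $\max_j\|a_j\|<\eta$ and $\max_t\|b_t\|<\eta$. For a small enough constant $\eta>0$, we have $\LL(\tilde\theta)\le\LL(\theta)$ for all $\theta\in\mathcal B$.
\end{lemma}

\begin{proof}
We normalize $\theta\in\mathcal B$ as in Section 2.3 of \citet{po}. Let $\Sigma=F^\top F/T$. Let $U$ be an orthogonal matrix with nonnegative diagonal whose columns are eigenvectors of $\Sigma^{1/2}(\Lambda_*^\top\Lambda_*/N)\Sigma^{1/2}$, in decreasing order of eigenvalue. Then $(\Lambda\Sigma^{1/2}U,\,F\Sigma^{-1/2}U)$ satisfies \eqref{eq:norm} and has the same value of $\LL$ as $\theta$. As $\eta\to0$ and $n\to\infty$, uniformly on $\mathcal B$, we have $\Sigma\to I_r$ and $\Lambda_*^\top\Lambda_*/N\to\diag(\nu_1,\ldots,\nu_r)$. The $\nu_q$ are distinct, so also $U\to I_r$. By Assumption~\ref{as:2}(c), the normalized point therefore lies in $\Theta$ for small $\eta$ and large $n$.
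\end{proof}

Let $\W=\LL-\E\LL$, so that $\nabla\W(\theta^0)=(\Xi F^0,\Xi^\top\Lambda^0)$. The gradient of $\LL$ with respect to $\lambda_j$ is $\sum_t\phi_{jt}(a_j,b_t)$, where
\[
\phi_{jt}(a,b)=\ell_{jt}'\big(a^\top f_t^0+\lambda_j^{0\top}b+a^\top b\big)\,(f_t^0+b).
\]
By Lemma~\ref{lem:kernel}(i), on bounded sets the first derivatives of $\phi_{jt}$ are $O(h^{-1})$ and its second derivatives are $O(h^{-2})$.

\begin{lemma}\label{lem:noise}
For every fixed $R$, $\displaystyle\sup_{\|\theta-\theta^0\|\le R}\|\nabla\W(\theta)-\nabla\W(\theta^0)\|=O_p(\gamma)$.
\end{lemma}

\begin{proof}
We use the following union bound twice. Let $v$ range over a subset of a ball of fixed radius in $\R^q$, where $q\le Cn$. Let $Y_{jt}(v)$ be a function of $X_{it}$ and $v$. Suppose that the $|Y_{jt}(v)|$ have nonrandom bounds whose squares sum to at most $s(v)^2$, and that $Y_{jt}$ and $s$ are $(C/h)$-Lipschitz in $v$. Then, with probability $1-O(n^{-2})$,
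\begin{equation}\label{eq:net}
\Big|\sum_{j,t}\{Y_{jt}(v)-\E Y_{jt}(v)\}\Big|\le Cs(v)\sqrt{q\log n}+1\quad\text{for all }v.
\end{equation}
Indeed, (H) gives the bound without the final term simultaneously on an $n^{-3}$-net of at most $n^{4q}$ points, and moving to the nearest net point changes each side by $o(1)$.

Now split
\[
\phi_{jt}(a_j,b_t)-\phi_{jt}(0,0)
=\{\phi_{jt}(a_j,0)-\phi_{jt}(0,0)\}+\{\phi_{jt}(a_j,b_t)-\phi_{jt}(a_j,0)\}.
\]
For fixed $j$, the first bracket involves only the $r$ parameters $v=a_j$. Apply \eqref{eq:net} to each of its coordinates, summing over $t$ alone, with $s(v)=C\sqrt n\|a_j\|/h$. With probability $1-O(n^{-1})$, its centered sum has norm at most $C(\gamma\|a_j\|+1)$ for every $j$. The vector of all these sums thus has norm at most $C(\gamma R+\sqrt n)=O(\gamma)$.

For the second bracket, take a unit vector $z=(z_j)\in\R^{KNr}$, put $v=(z,A,B)$, and let $Y_{jt}(v)$ be the inner product of $z_j$ with the bracket. Then
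\[
|Y_{jt}(v)|\le C\|z_j\|\,\|b_t\|/h,\qquad \sum_{j,t}\|z_j\|^2\|b_t\|^2\le R^2 .
\]
So \eqref{eq:net} applies with $s=CR/h$ and $q=O(n)$, and gives the bound $O(\gamma)$. Taking the supremum over $z$ completes the proof for the gradient in $\Lambda$. For the gradient in $F$, exchange the roles of $j$ and $t$.
\end{proof}

We now define the comparison point $\theta^\dagger=\theta^0+(A^\dagger,B^\dagger)$ by
\begin{equation}\label{eq:dagger}
\begin{aligned}
a_j^\dagger&=-P_j^{-1}\sum_t\xi_{jt}f_t^0,&\qquad P_j&=\sum_td_{jt}f_t^0f_t^{0\top},\\
b_t^\dagger&=-Q_t^{-1}\sum_j\xi_{jt}\lambda_j^0,& Q_t&=\sum_jd_{jt}\lambda_j^0\lambda_j^{0\top}.
\end{aligned}
\end{equation}
Since $d_{jt}\ge c$, Assumption~\ref{as:1}(b) gives $P_j,Q_t\succeq cnI_r$ for all $j$ and $t$. The scores are bounded and centered. Hence $a_j^\dagger$ and $b_t^\dagger$ are bounded, have mean zero, and satisfy
\begin{equation}\label{eq:fourth}
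\E\|a_j^\dagger\|^4+\E\|b_t^\dagger\|^4\le Cn^{-2}.
\end{equation}
It follows that $\|\theta^\dagger-\theta^0\|=O_p(1)$ and that the largest row of $\theta^\dagger-\theta^0$ has norm $O_p(n^{-1/4})$. In particular, $P(\theta^\dagger\in\mathcal B)\to1$. Moreover, the $a_{(k,i)}^\dagger$ are independent across $i$, and the $b_t^\dagger$ are independent across $t$. For any uniformly bounded nonrandom $r\times r$ matrices $H_j$ and $H_t$, we thus have
\begin{equation}\label{eq:average}
\E\Big\|\sum_jH_ja_j^\dagger\Big\|^2+\E\Big\|\sum_tH_tb_t^\dagger\Big\|^2\le C .
\end{equation}

\begin{lemma}\label{lem:close}
$\delta:=\|\tilde\theta-\theta^\dagger\|=O_p(\gamma/n)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix with entries $\mu_{jt}'(\Delta_{jt}(\theta^\dagger))$. By Lemma~\ref{lem:kernel}(ii),
\[
\Gamma_{jt}=d_{jt}\big(f_t^{0\top}a_j^\dagger+\lambda_j^{0\top}b_t^\dagger\big)+\mathcal R_{jt},
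\qquad|\mathcal R_{jt}|\le C\big(n^{-1}+\|a_j^\dagger\|^2+\|b_t^\dagger\|^2\big).
\]
So \eqref{eq:fourth} gives $\|\mathcal R\|=O_p(1)$ and $\|\Gamma\|=O_p(\sqrt n)$. In row $j$ of $(\Gamma+\Xi-\mathcal R)F^0$, the term $P_ja_j^\dagger$ cancels the scores. What remains is $\sum_td_{jt}f_t^0\lambda_j^{0\top}b_t^\dagger$, which has a bounded second moment by \eqref{eq:average}. The same reasoning applies to the columns, so
\begin{equation}\label{eq:score}
\|(\Gamma+\Xi)F^0\|+\|(\Gamma+\Xi)^\top\Lambda^0\|=O_p(\sqrt n).
\end{equation}

Write $\tilde\theta-\theta^\dagger=(U,V)$ and $D=\Delta(\tilde\theta)-\Delta(\theta^\dagger)=U\tilde F^\top+\Lambda^\dagger V^\top$. We bound the increment of $\E\LL$ from $\theta^\dagger$ to $\tilde\theta$ using $\mu_{jt}''\ge c$. For the increment of $\W$, we apply Lemma~\ref{lem:noise} along the segment joining the two points, which stays within $O_p(1)$ of $\theta^0$. By Lemma~\ref{lem:box}, with probability tending to one, $\LL(\tilde\theta)-\LL(\theta^\dagger)\le0$ and hence
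\begin{equation}\label{eq:basic}
c\|D\|^2+\langle\Gamma,D\rangle+\langle\Xi F^0,U\rangle+\langle\Xi^\top\Lambda^0,V\rangle\le O_p(\gamma)\,\delta .
\end{equation}
The three inner products add up to
\[
\big\langle(\Gamma+\Xi)F^0+\Gamma\tilde B,\;U\big\rangle
+\big\langle(\Gamma+\Xi)^\top\Lambda^0+\Gamma^\top A^\dagger,\;V\big\rangle,
\]
which is $O_p(\sqrt n)\,\delta$ by \eqref{eq:ball} and \eqref{eq:score}. Therefore $\|D\|^2\le O_p(\gamma)\,\delta$.

Finally, apply Lemma~\ref{lem:pert} with $\theta=\tilde\theta$ and $\bar\theta=\theta^\dagger$. By \eqref{eq:average},
\[
F^{\dagger\top}F^\dagger-F^{0\top}F^0=F^{0\top}B^\dagger+B^{\dagger\top}F^0+B^{\dagger\top}B^\dagger=O_p(1),
\]
and likewise for $\Lambda_*^\dagger$. Thus $e=\|D\|/\sqrt{NT}+O_p(1/n)$. Both points are within $O_p(1)$ of $\theta^0$, so $e=o_p(1)$ and $P(S=I_r)\to1$. The lemma gives
\[
n\delta^2\le C\|D\|^2+O_p(1)\le O_p(\gamma)\,\delta+O_p(1).
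\]
Hence $\delta=O_p(\gamma/n+n^{-1/2})=O_p(\gamma/n)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:2}:}
By Lemma~\ref{lem:close}, the largest row of $\tilde\theta-\theta^0$ has norm $o_p(1)$. With probability tending to one, $\tilde\theta$ therefore lies in the open set $\mathcal B$, and then $\nabla\LL(\tilde\theta)=0$ by Lemma~\ref{lem:box}. Fix $j$ and let $J_t=\partial_b\phi_{jt}(0,0)$, which is a function of $X_{it}$ with $\|J_t\|\le C/h$. Taylor's theorem turns the equation $\sum_t\phi_{jt}(\tilde a_j,\tilde b_t)=0$ into
\[
0=\sum_t\ell_{jt}'(0)f_t^0+\Big\{\sum_t\ell_{jt}''(0)f_t^0f_t^{0\top}\Big\}\tilde a_j
+\sum_tJ_t\tilde b_t+O(h^{-2})\big(n\|\tilde a_j\|^2+\|\tilde B\|^2\big).
\]
We take the four terms in order, using \eqref{eq:band} throughout.
\begin{itemize}\setlength{\itemsep}{0pt}
\item The first term is $-P_ja_j^\dagger+O(1)$, by Lemma~\ref{lem:kernel}(ii).
\item The matrix in the second is $P_j+O_p(\sqrt n/h)=P_j+o_p(n)$, by Chebyshev's inequality.
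\item In the third, replacing $\tilde b_t$ by $b_t^\dagger$ costs at most $C\sqrt n\,\delta/h=o_p(\sqrt n)$. The vectors $J_tb_t^\dagger$ are independent across $t$, with second moments $O(n^{-1}h^{-2})$. Their means are $O(n^{-1}h^{-1})$, because only $K$ of the summands defining $b_t^\dagger$ depend on $X_{it}$. Their sum is therefore $O_p(h^{-1})=o_p(\sqrt n)$.
\item The fourth is $o_p(n)\|\tilde a_j\|+o_p(\sqrt n)$, by \eqref{eq:ball} and $\|\tilde a_j\|\le\|a_j^\dagger\|+\delta=o_p(h^2)$.
\end{itemize}
Thus $P_j(\tilde a_j-a_j^\dagger)=o_p(n)\|\tilde a_j\|+o_p(\sqrt n)$. Since $P_j\succeq cnI_r$ and $a_j^\dagger=O_p(n^{-1/2})$, we obtain the first of the relations
\[
\tilde a_j=a_j^\dagger+o_p(n^{-1/2}),\qquad \tilde b_t=b_t^\dagger+o_p(n^{-1/2}).
\]
The second follows for fixed $t$ by exchanging the roles of $j$ and $t$, with independence across $i$ in place of independence across $t$.

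It remains to read off the limits from \eqref{eq:dagger}. Lemma~\ref{lem:kernel}(ii) gives $P_j/T\to w_k\Phi_{k,i}$ and $Q_t/N\to\Psi_t$. The sums
\[
T^{-1/2}\sum_t\xi_{jt}f_t^0
\qquad\text{and}\qquad
N^{-1/2}\sum_i\Big(\sum_k\xi_{(k,i)t}\lambda_{k,i}^0\Big)
\]
have independent, bounded, centered summands. By Lemma~\ref{lem:kernel}(iii), \eqref{eq:norm}, and Assumption~\ref{as:2}(b), their covariance matrices converge to $w_k^2\tau_k(1-\tau_k)I_r$ and $\Omega$, respectively. Lindeberg's theorem completes the proof.\hfill$\square$

\begin{remark}\label{rem:stationary}
Assumption~\ref{as:2}(c) entered only through Lemma~\ref{lem:box}, which supplied \eqref{eq:basic} and the equation $\nabla\LL(\tilde\theta)=0$. Suppose instead that this equation is assumed to hold with probability tending to one. Let $\tilde\Gamma_{jt}=\mu_{jt}'(\Delta_{jt}(\tilde\theta))$, so that $\|\tilde\Gamma\|=O_p(\sqrt n)$. Taking the inner product of the equation with $(U,V)$ gives
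\[
0=\langle\tilde\Gamma,D+UV^\top\rangle+\langle\nabla\W(\tilde\theta),(U,V)\rangle .
\]
Here $\langle\tilde\Gamma-\Gamma,D\rangle\ge c\|D\|^2$ and $\|UV^\top\|\le\delta^2=O_p(1)\,\delta$. Lemma~\ref{lem:noise} then yields \eqref{eq:basic} again, and the rest of the proof is unchanged.
\end{remark}

\end{document}
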